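\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Short Proof of the Decimation Theorems]{A Short Proof of the First and Second Order Decimation Theorems for Unitarily Generated Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation compresses the output of a $\Sigma\Delta$ quantizer by averaging and sub-sampling it. For stable schemes of order one and two on suitable unitarily generated frames, Lin showed that the reconstruction error then decays exponentially in the number of stored bits, the number of blocks being fixed. We give a short proof of both theorems, with smaller constants. One telescoping identity yields an exact formula for the error, and Bessel's inequality finishes the estimate. As in Lin's work, the block size divides the frame size, the generator has integer eigenvalues within the decimated band (nonzero for order two), and the base vector has a component along each eigenvector. We also require the eigenvalues to be distinct modulo the number of blocks. The original proof uses this condition, and it is necessary.
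\end{abstract}

\maketitle

\section{Introduction}\label{intro}

\subsection{Background and Motivation}
An analog-to-digital converter samples a signal and replaces each sample by a letter of a finite alphabet. A $\Sigma\Delta$ converter of order $r$ chooses the letters so that the quantization error is the $r$-th difference of a bounded sequence. For a bandlimited signal sampled with period $T$, the reconstruction error is then $O(T^r)$ \cite{DD}. Storing every letter costs on the order of $1/T$ bits per unit time, so the accuracy is only polynomial in the bit-rate.

Decimation removes this inefficiency. One applies a moving average of length $\rho$ to the letters $r$ times and keeps every $\rho$-th value. Each retained value occupies $O(\log\rho)$ bits. The method comes from engineering \cite{Candy,Hog}, and Daubechies and Saab \cite{DS} proved that it makes the error exponentially small in the bit-rate.

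Lin \cite{Lin} carried this result over to finite unitarily generated frames for $r=1$ and $r=2$. The new difficulty is that a finite record has endpoints. Lin's proof bounds the error by a product of three quantities: the inverse gain of the averaging filter, the norm of an inverse frame operator, and a frame variation. The second order also needs a higher order variation estimate and a calculation of the failure of two difference-type matrices to commute.

\subsection{Outline and Results}
We prove both of Lin's theorems \cite[Theorems 3.5 and 3.8]{Lin} by a single argument, which computes the error before estimating it. After decimation, the quantization noise is a \emph{cyclic} $r$-th difference plus a vector with at most two nonzero entries. The cyclic difference is diagonal in the same Fourier basis as the decimated frame, where it multiplies by $1-z^\rho$. Reconstruction divides by the filter gain $1+z+\dots+z^{\rho-1}$, and only $1-z$ remains. This gives the exact formula \eqref{exact}, to which Bessel's inequality applies directly. No frame variation, summation by parts, or commutator is needed.

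Section \ref{prelim} contains the preliminaries and a discussion of earlier work. Section \ref{results} states the result, Theorem \ref{main}, with its precise hypotheses. Corollary \ref{lin} recovers the bounds of \cite{Lin}, and Corollary \ref{harm} treats harmonic frames. The whole proof of Theorem \ref{main} and Corollary \ref{lin} is in Section \ref{proof}, and it uses no outside result beyond elementary linear algebra. Corollary \ref{harm} is proven in Section \ref{harmonic}. Appendix \ref{sharp} shows that, for a base vector with coefficients of equal modulus, our operator norm bound is sharp up to an absolute constant. Orders $r\geq3$ are not considered.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization and Dual Frames}
Let $\Phi\in\CC^{m\times k}$ be the analysis operator of a frame, so that a signal $x\in\CC^k$ has samples $\Phi x$. For $\delta>0$ and a positive integer $L$, the mid-rise alphabet of length $2L$ is
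\[
\mathscr A=\mathscr A_0+\imath\mathscr A_0,\qquad
\mathscr A_0=\{(s+\tfrac12)\delta:\ s\in\ZZ,\ -L\le s\le L-1\}.
\]
Define $\Delta$ on $\CC^m$ by $(\Delta w)_n=w_n-w_{n-1}$, where $w_0=0$. A $\Sigma\Delta$ scheme of order $r$ produces $q\in\mathscr A^m$ and a state vector $u\in\CC^m$ such that
\begin{equation}\label{sd}
\Phi x-q=\Delta^r u .
\end{equation}
It is \emph{stable} if $\|u\|_\infty$ is bounded independently of $m$. We use nothing about the quantization rule except \eqref{sd}.

If $A$ has full column rank, write $A^\dagger=(A^*A)^{-1}A^*$. Then $AA^\dagger$ is the orthogonal projection onto the range of $A$. Whenever $V\Phi$ has rank $k$, the matrix $F=(V\Phi)^\dagger V$ satisfies $F\Phi=I$; it is the $V$-dual of \cite{CG}. The reconstruction $Fq$ can be computed from $Vq$ alone, and its error is
\begin{equation}\label{err}
\mathscr E:=\|x-Fq\|_2=\|F\Delta^ru\|_2 .
\end{equation}

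\subsection{Perspective and Prior Works}

\subsubsection{Finite Frames}
Benedetto, Powell, and Y{\i}lmaz \cite{BPY} bounded the first order $\Sigma\Delta$ error in terms of the frame variation, and \cite{Lin} follows their method. Iwen and Saab \cite{IS} obtained exponential accuracy in the bit-rate by applying random matrices to $\Delta^{-r}q$. Their Theorem 3 is close in spirit to our argument: it uses a frame that diagonalizes the problem and then makes an $\ell^2$ estimate, although its frame and encoder differ from ours. Endpoint terms like those in Lemma \ref{noise} appear in the analysis of $\Sigma\Delta$ modulation on the circle in \cite{GKK}.

\subsubsection{Decimation}
Factoring a moving average as $(1-z^\rho)/(1-z)$, and moving the numerator past the sub-sampler, is the principle of Hogenauer's filters \cite{Hog}. The cancellation that we use is a finite cyclic version of it.

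The closest work is \cite{Lin}, whose arXiv numbering we follow. The decimation operator and the form of the theorems are from that paper. So are, in other notation, the identity in Lemma \ref{tele}, the conclusion of Lemma \ref{signal}, the orthogonality used for part (a), and the idea of the bit count. We prove all of these below. What we add is the cyclic form of the noise in Lemma \ref{noise} and the resulting formula \eqref{exact}, which replace the variation and commutator estimates of \cite[Sections 5 and 7]{Lin}.

The sequel \cite{Lin2} reaches all orders with a different operator and a lower bound on the number of blocks. It quotes the two theorems from \cite{Lin}, and its own proof again estimates a frame bound and a variation separately. We know of no other proof of the two theorems.

\subsection{Notation}
\begin{itemize}
\item $\ip ab=b^*a$; $e_n$ is a standard basis vector; $\mathbf 1=(1,\dots,1)^t$.
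\item $\rho\in\{1,\dots,m\}$ is the block size, and $\eta=\lfloor m/\rho\rfloor$ is the number of blocks.
\item $\tau(w_1,\dots,w_n)=(w_n,w_1,\dots,w_{n-1})$ is the cyclic shift, on $\CC^m$ or on $\CC^\eta$.
\item $\nabla=I-\tau$ is the cyclic difference on $\CC^\eta$.
\item A vector \emph{can be stored in $\mathscr R$ bits} if it takes at most $2^{\mathscr R}$ values as $q$ ranges over $\mathscr A^m$.
\end{itemize}

\section{Main Results}\label{results}

\subsection{Unitarily Generated Frames}
Fix a unit vector $\phi_0\in\CC^k$ and a Hermitian matrix $\Omega\in\CC^{k\times k}$ with orthonormal eigenvectors $v_1,\dots,v_k$ and eigenvalues $\lambda_1,\dots,\lambda_k$. The unitarily generated frame (UGF) with these data has the analysis operator
\[
(\Phi x)_n=\ip{x}{e^{2\pi\imath\Omega n/m}\phi_0},\qquad 1\le n\le m.
\]
We put
\[
c_j=\ip{v_j}{\phi_0},\qquad C_{\phi_0}=\min_j|c_j|^2,\qquad \Lambda=\max_j|\lambda_j|.
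\]

\subsection{Main Theorems}

\begin{definition}[Alternative Decimation, \cite{Lin}]
Let $D=D_\rho:\CC^m\to\CC^\eta$ and $S=S_\rho:\CC^m\to\CC^m$ be given by $(Dw)_l=w_{l\rho}$ and
\begin{equation}\label{S}
\rho\,(Sw)_l=\sum_{n=l-\rho+1}^{l}w_n\quad(l\ge\rho),\qquad
\rho\,(Sw)_l=-\sum_{n=l+1}^{m-\rho+l}w_n\quad(l<\rho).
\end{equation}
The alternative decimation operator of order $r$ is $DS^r$.
\end{definition}

In particular, $(DSw)_l$ is the mean of $w$ over the $l$-th block $\{(l-1)\rho+1,\dots,l\rho\}$.

\begin{theorem}[First and Second Order Decimation for UGF]\label{main}
Let $r\in\{1,2\}$ and $m=\rho\eta$, and let $q\in\mathscr A^m$ and $u$ satisfy \eqref{sd}. Suppose that
\begin{itemize}
\item[(H1)] the $\lambda_j$ are integers in $[-\eta/2,\eta/2]$, all nonzero if $r=2$;
\item[(H2)] $C_{\phi_0}>0$;
\item[(H3)] the $\lambda_j$ are pairwise distinct modulo $\eta$.
\end{itemize}
Then the following hold.
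\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $DS^r\Phi$ has rank $k$.
\item[(b)] {\bf Error estimate:} The dual $F=(DS^r\Phi)^\dagger DS^r$ gives
\[
\mathscr E\le K_r\frac{\|u\|_\infty}{\rho^r},\qquad
K_r=\frac1{\sqrt{C_{\phi_0}}}\left(\Big(\frac{2\pi\Lambda}{\eta}\Big)^r+\Big(\frac\pi2\Big)^r\frac{r^2\sqrt k}{\eta}\right).
\]
\item[(c)] {\bf Efficient data storage:} $DS^rq$ can be stored in $\mathscr R_r=2\eta\log_2(2L\rho m^{r-1})$ bits, and
\[
\mathscr E\le 2L\eta^{r-1}K_r\|u\|_\infty\,2^{-\mathscr R_r/(2\eta)}.
\]
\end{itemize}
\end{theorem}

Since $K_r$ does not depend on $\rho$, the error of a stable scheme decays exponentially in $\mathscr R_r$ as $\rho\to\infty$ with $\eta$ and $L$ fixed.

\begin{remark}\label{H3}
Hypothesis (H3) is absent from the printed statements in \cite{Lin}, but their proofs use it through \cite[Proposition 5.2]{Lin}. Given (H1), it excludes only a repeated eigenvalue and the pair $\pm\eta/2$. In either case Lemma \ref{signal} shows that $DS^r\Phi$ sends two of the $v_j$ to parallel vectors, so that (a) is false. Thus Theorem \ref{main} covers every case in which the original statements can hold.
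\end{remark}

\begin{corollary}[The Bounds of {\cite[Theorems 3.5 and 3.8]{Lin}}]\label{lin}
Under the hypotheses of Theorem \ref{main}, $\mathscr E\le K_r'\|u\|_\infty\rho^{-r}$, where
\[
K_1'=\frac{\pi}{2\eta C_{\phi_0}}(2\pi\Lambda+1),\qquad
K_2'=\frac{\pi^2}{4\eta C_{\phi_0}}\left(9+\eta\Big(\frac{2\pi\Lambda}{\eta}\Big)^2\right).
\]
Moreover, $DS^rq$ can be stored in $\mathscr R_r'$ bits and $\mathscr E\le M_r\|u\|_\infty2^{-\mathscr R_r'/(2\eta)}$, where
\begin{align*}
\mathscr R_1'&=2\eta\log_2(2L\rho),& M_1&=2LK_1',\\
\mathscr R_2'&=4\eta\log_2(2Lm),& M_2&=(2L\eta)^2K_2'.
\end{align*}
\end{corollary}

For harmonic frames, \cite[Theorem 3.4]{Lin} also allows $\rho\nmid m$. We include this case for completeness.

\begin{corollary}[Special Case: Harmonic Frames]\label{harm}
Let $r=1$, $\phi_0=\mathbf 1/\sqrt k$, and $\Omega=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with integers $\lambda_j\in[-k/2,k/2]$. Suppose that $\eta=\lfloor m/\rho\rfloor\ge k$ and that the $\rho\lambda_j$ are pairwise distinct modulo $m$. Let $q\in\mathscr A^m$ and $u$ satisfy \eqref{sd}.
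\begin{itemize}
\item[(a)] {\bf Signal reconstruction:} $DS\Phi$ has rank $k$.
\item[(b)] {\bf Error estimate:} The dual $F=(DS\Phi)^\dagger DS$ gives $\mathscr E\le\kappa\|u\|_\infty/\rho$ with
\[
\kappa=\frac\pi2\Big(\sum_{l=1}^{\eta-1}\|\bar F_l-\bar F_{l+1}\|_2+\|\bar F_\eta\|_2\Big),
\]
where $\bar F_1,\dots,\bar F_\eta$ are the columns of $\bar F=(D\Phi)^\dagger$. If $\rho\mid m$, one may also take $\kappa=\pi(\sqrt k+\frac12)k/\eta$.
\item[(c)] {\bf Efficient data storage:} $DSq$ can be stored in $\mathscr R_1=2\eta\log_2(2L\rho)$ bits, and $\mathscr E\le2L\kappa\|u\|_\infty2^{-\mathscr R_1/(2\eta)}$.
\end{itemize}
\end{corollary}

The conditions on $\eta$ and on the $\rho\lambda_j$ are again necessary for (a). Since $\pi(\sqrt k+\frac12)\le\pi^2(k+1)/\sqrt3$, the bound for $\rho\mid m$ implies both cases of the corresponding bound in \cite{Lin}, with no parity assumption.

\section{Decimation on Unitarily Generated Frames}\label{proof}

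We apply one identity twice, first to the frame and then to the noise.

\begin{lemma}\label{tele}
For every $w\in\CC^m$,
\begin{equation}\label{T}
\rho S\Delta w=(I-\tau^\rho)w+w_me_\rho .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{S}, the $l$-th entry on the left telescopes to $w_l-w_{l-\rho}$ if $l>\rho$, to $w_\rho$ if $l=\rho$, and to $w_l-w_{m-\rho+l}$ if $l<\rho$. These are the entries on the right.
\end{proof}

\subsection{Effect of Decimation on the Frame}
Set
\[
z_j=e^{2\pi\imath\lambda_j/m},\qquad \chi_j=(z_j^{-l\rho})_{l=1}^\eta,\qquad h_j=\frac{1+z_j+\dots+z_j^{\rho-1}}\rho ,
\]
so that
\begin{equation}\label{gain}
1-z_j^\rho=\rho h_j(1-z_j).
\end{equation}

\begin{lemma}\label{signal}
Under {\rm(H1)}, $DS^r\Phi v_j=c_jh_j^r\chi_j$ and $2/\pi\le|h_j|\le1$.
\end{lemma}

\begin{proof}
We have $\Phi v_j=c_jf$ with $f=(z_j^{-n})_{n=1}^m$, and $Df=\chi_j$. If $\lambda_j=0$, then $r=1$, $h_j=1$, and $DSf=DS\mathbf 1=\chi_j$.

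Otherwise $z_j\ne1$. Take $w=f-\mathbf 1$ in \eqref{T}. Since $z_j^m=1$, we have $w_m=0$ and $\tau f=z_jf$; also $\Delta w=(1-z_j)f$. Hence $\rho(1-z_j)Sf=(1-z_j^\rho)f$, that is, $Sf=h_jf$. This proves the formula. Clearly $|h_j|\le1$. With $\theta=\pi|\lambda_j|/m$ we have $0<\rho\theta\le\pi/2$, so
\[
|h_j|=\frac{\sin\rho\theta}{\rho\sin\theta}\ge\frac{(2/\pi)\rho\theta}{\rho\theta}=\frac2\pi.\qedhere
\]
\end{proof}

\subsection{Effect of Decimation on the Noise}

\begin{lemma}\label{noise}
Let $m=\rho\eta$, $r\in\{1,2\}$, and $u\in\CC^m$. Then
\[
\rho^rDS^r\Delta^ru=\nabla^rDu+b,
\]
where $b=u_me_1$ if $r=1$, and $b=u_m\nabla e_1+(u_m-u_{m-1})e_1$ if $r=2$. In particular, $\|b\|_1\le r^2\|u\|_\infty$.
\end{lemma}

\begin{proof}
The shift $\tau^\rho$ moves each block cyclically to the next, so $D\tau^\rho=\tau D$ and $DS\tau^\rho=\tau DS$. Also $De_\rho=\rho DSe_\rho=e_1$. Applying $D$ to \eqref{T} with $w=u$ gives the case $r=1$. Applying $\rho DS$ to \eqref{T} with $w=\Delta u$ gives
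\[
\rho^2DS^2\Delta^2u=\nabla(\rho DS\Delta u)+(u_m-u_{m-1})e_1,
\]
and we substitute the case $r=1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(a) Let $A=DS^r\Phi$. By (H3),
\[
\ip{\chi_i}{\chi_j}=\sum_{l=1}^\eta e^{2\pi\imath l(\lambda_j-\lambda_i)/\eta}
\]
equals $\eta$ if $i=j$ and $0$ otherwise. By Lemma \ref{signal} and (H2), the vectors $Av_j=c_jh_j^r\chi_j$ are therefore orthogonal and nonzero. So $A$ has rank $k$.

(b) For $g\in\CC^\eta$ put $\widehat g(j)=\ip g{\chi_j}/\eta$. The projection of $g$ onto the range of $A$ is $\sum_j\widehat g(j)\chi_j$, so
\begin{equation}\label{pinv}
A^\dagger g=\sum_{j=1}^k\frac{\widehat g(j)}{c_jh_j^r}\,v_j .
\end{equation}
Since $\tau$ is unitary and $\tau\chi_j=z_j^\rho\chi_j$, equation \eqref{gain} gives
\[
\widehat{\nabla g}(j)=(1-z_j^\rho)\,\widehat g(j)=\rho h_j(1-z_j)\,\widehat g(j).
\]
Now take $g=DS^r\Delta^ru=\rho^{-r}(\nabla^rDu+b)$ in \eqref{pinv}. The factor $(\rho h_j)^r$ cancels in the first term, and we obtain
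\begin{equation}\label{exact}
F\Delta^ru=\sum_{j=1}^k\frac1{c_j}\left((1-z_j)^r\,\widehat{Du}(j)+\frac{\widehat b(j)}{(\rho h_j)^r}\right)v_j .
\end{equation}
Here $|1-z_j|\le2\pi\Lambda/m$ and $|h_j|\ge2/\pi$. Bessel's inequality and Lemma \ref{noise} give, respectively,
\[
\sum_{j=1}^k|\widehat{Du}(j)|^2\le\frac{\|Du\|_2^2}{\eta}\le\|u\|_\infty^2,
\qquad
|\widehat b(j)|\le\frac{\|b\|_1}\eta\le\frac{r^2\|u\|_\infty}\eta .
\]
By \eqref{err} and the triangle inequality in $\ell^2$,
\[
\mathscr E\le\frac{\|u\|_\infty}{\sqrt{C_{\phi_0}}}\left(\Big(\frac{2\pi\Lambda}m\Big)^r+\Big(\frac\pi{2\rho}\Big)^r\frac{r^2\sqrt k}\eta\right)=K_r\frac{\|u\|_\infty}{\rho^r}.
\]

(c) The integer matrices $\rho DS$ and $\rho S$ have absolute row sums at most $\rho$ and $m$, respectively. So $\rho^rDS^r$ is an integer matrix with absolute row sums at most $N=\rho m^{r-1}$. The real part of a given entry of $\rho^rDS^rq$ thus lies in a fixed translate of $\delta\ZZ$ and in a fixed interval of length $(2L-1)N\delta$. It takes at most $(2L-1)N+1\le2LN$ values, and the same is true of the imaginary part. Hence $DS^rq$ takes at most $(2LN)^{2\eta}=2^{\mathscr R_r}$ values. Finally, substitute $\rho^{-r}=2L\eta^{r-1}2^{-\mathscr R_r/(2\eta)}$ in (b).
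\end{proof}

\begin{proof}[Proof of Corollary \ref{lin}]
Since $\sum_j|c_j|^2=1$, we have $1\le\sqrt k\le C_{\phi_0}^{-1/2}$. Therefore
\[
K_r\le\frac{(\pi/2)^r}{C_{\phi_0}}\left(\Big(\frac{2\pi\Lambda}\eta\Big)^r+\frac{r^2}\eta\right).
\]
The right side is $K_1'$ for $r=1$. For $r=2$ it is $K_2'$ with $4$ in place of $9$. The storage statements follow from $\mathscr R_r\le\mathscr R_r'$ and the identities $\rho^{-1}=2L\,2^{-\mathscr R_1'/(2\eta)}$ and $\rho^{-2}=(2L\eta)^22^{-\mathscr R_2'/(2\eta)}$.
\end{proof}

\begin{remark}
For $r=2$, the first entry of $\rho^2DS^2\Delta^2u$ is $u_\rho+u_{m-\rho}-u_{m-1}$ by Lemma \ref{noise}. The formula in \cite[Proposition 7.5]{Lin} lacks the term $-u_{m-1}$. As a check, take $m=4$ and $\rho=2$: the first row of $4DS^2$ is $(1,0,-1,0)$, which sends $\Delta^2u$ to $2u_2-u_3$. Corollary \ref{lin} shows that the second order bound stated in \cite{Lin} is nevertheless correct under (H3).
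\end{remark}

\section{Decimation for Finite Harmonic Frames}\label{harmonic}

\begin{proof}[Proof of Corollary \ref{harm}]
If $\rho\mid m$, Theorem \ref{main} applies with $C_{\phi_0}=1/k$ and $\Lambda\le k/2$. It gives $K_1\le\pi(\sqrt k+\frac12)k/\eta$, which is the second value of $\kappa$.

The first value of $\kappa$ is a frame variation by definition, and for it we follow \cite{Lin}. Lemma \ref{signal} and the count in Theorem \ref{main}(c) do not use $\rho\mid m$. Thus $DS\Phi=D\Phi H$, where $H=\operatorname{diag}(h_j)$ and $\|H^{-1}\|_2\le\pi/2$. Up to a scalar, $D\Phi$ is a Vandermonde matrix with $\eta\ge k$ rows and distinct nonzero nodes $z_j^{-\rho}$. This proves (a), and $(DS\Phi)^\dagger=H^{-1}\bar F$. Since $\rho(DS\Delta u)_l=u_{l\rho}-u_{(l-1)\rho}$ with $u_0=0$,
\[
F\Delta u=\frac1\rho H^{-1}\Big(\sum_{l=1}^{\eta-1}u_{l\rho}(\bar F_l-\bar F_{l+1})+u_{\eta\rho}\bar F_\eta\Big).
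\]
This proves (b), and (c) follows from $\rho^{-1}=2L\,2^{-\mathscr R_1/(2\eta)}$.
\end{proof}

\begin{remark}
The multiplicative property \cite[Theorem 3.7]{Lin} says that, for $\rho=\rho_1\rho_2$ dividing $m$, first order decimation by $\rho_1$ and then by $\rho_2$ is decimation by $\rho$. It holds because the mean of $\rho_2$ consecutive means of blocks of length $\rho_1$ is the mean of their union.
\end{remark}

\appendix
\section{Sharpness of the Error Estimate}\label{sharp}

The proof of Theorem \ref{main}(b) works for every $u\in\CC^m$, so it bounds the operator norm $\|F\Delta^r\|_{\infty,2}=\sup_{\|u\|_\infty=1}\|F\Delta^ru\|_2$. The following lower bound concerns this norm. We do not claim that a particular quantizer produces the test vectors.

\begin{proposition}
In Theorem \ref{main}, suppose also that $\rho,\eta\ge2$ and $|c_j|^2=1/k$ for all $j$. Then
\[
\tfrac1{15}K_r\rho^{-r}\le\|F\Delta^r\|_{\infty,2}\le K_r\rho^{-r}.
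\]
\end{proposition}

\begin{proof}
Write $P=\|F\Delta^r\|_{\infty,2}$. First take $u=e_m$. Then $\Delta u=u$ and $\rho Su=u$, so $DS^r\Delta^ru=\rho^{-r}e_\eta$. By \eqref{pinv} and $|h_j|\le1$, we get $P\ge k/(\eta\rho^r)$.

Next choose $j$ with $|\lambda_j|=\Lambda$. Let $u_{l\rho}=(\chi_j)_l$ for $1\le l<\eta$, and let all other entries of $u$ vanish. Then $u_m=u_{m-1}=0$, so $b=0$. Moreover, $\widehat{Du}(j)=1-1/\eta\ge1/2$ and $|1-z_j|\ge4\Lambda/m$. By \eqref{exact}, $P\ge\frac12\sqrt k\,(4\Lambda/m)^r$. Consequently
\[
K_r\rho^{-r}=\sqrt k\Big(\frac{2\pi\Lambda}m\Big)^r+\Big(\frac\pi2\Big)^r\frac{r^2k}{\eta\rho^r}\le\frac{\pi^2}2P+\pi^2P\le15P.\qedhere
\]
\end{proof}

\begin{thebibliography}{10}

\bibitem{BPY}
J.~J. Benedetto, A.~M. Powell, and \"O.~Y{\i}lmaz, \emph{Sigma-Delta ($\Sigma\Delta$) quantization and finite frames}, IEEE Trans. Inform. Theory \textbf{52} (2006), 1990--2005.

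\bibitem{Candy}
J.~C. Candy, \emph{Decimation for sigma delta modulation}, IEEE Trans. Commun. \textbf{34} (1986), 72--76.

\bibitem{CG}
E.~Chou and C.~S. G\"unt\"urk, \emph{Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements}, Constr. Approx. \textbf{44} (2016), 1--22.

\bibitem{DD}
I.~Daubechies and R.~DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. \textbf{158} (2003), 679--710.

\bibitem{DS}
I.~Daubechies and R.~Saab, \emph{A deterministic analysis of decimation for sigma-delta quantization of bandlimited functions}, IEEE Signal Process. Lett. \textbf{22} (2015); arXiv:1506.00179.

\bibitem{GKK}
O.~Graf, F.~Krahmer, and S.~Krause-Solberg, \emph{One-bit Sigma-Delta modulation on the circle}, arXiv:1911.07647 (2019).

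\bibitem{Hog}
E.~B. Hogenauer, \emph{An economical class of digital filters for decimation and interpolation}, IEEE Trans. Acoust. Speech Signal Process. \textbf{29} (1981), 155--162.

\bibitem{IS}
M.~Iwen and R.~Saab, \emph{Near-optimal encoding for sigma-delta quantization of finite frame expansions}, J. Fourier Anal. Appl. \textbf{19} (2013); arXiv:1307.2136.

\bibitem{Lin}
K.-C. Lin, \emph{Analysis of decimation on finite frames with Sigma-Delta quantization}, arXiv:1803.02921 (2018).

\bibitem{Lin2}
K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization}, arXiv:1902.05976 (2019).

\end{thebibliography}

\end{document}
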